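# Testing for treatment effect consistency in the Cox model with more subgroups than patients

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-classifying the baseline factors of a clinical trial creates $K$ cells, often more than there are patients. We determine how many patients are needed to show that the log-hazard ratios are consistent across these cells and across the overlapping subgroups formed from them. We assume 1:1 randomization, known prevalences, covariate-independent censoring, and cumulative hazards that are bounded above and below. The lower bounds concern equal prevalences.

In the Cox model with an unknown common baseline hazard, order $\sqrt K/\theta_c^2$ patients are necessary and sufficient to distinguish a root mean square interaction of at least $\theta_c$ (with $\theta_c\le1/2$) from one of at most any fixed fraction of $\theta_c$. For a fixed margin, order $\sqrt K$ also suffices for the largest deviation over all subgroups above a given prevalence. If the hazard bounds are wide enough, this order is already necessary for a single subgroup.

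With cell-specific baseline hazards, a small margin and a small fraction, the order rises to $\sqrt K/\theta_c^2+K^{3/4}/\theta_c$. Without censoring it is $\sqrt K/\theta_c^2+K^{2/3}/\theta_c^{4/3}$. The first of these lower bounds applies to all tests based on within-cell ranks even when the baseline hazard is common.

## 1 Introduction

A positive trial result is usually applied to every patient in the target population. Evidence for this step should show that the treatment effect varies by less than a clinically relevant margin, which leads to an equivalence test. Koletzko et al. (2026) developed such tests for two complementary subgroups in the Cox model. They left open the cases of several subgroups, cross-classified or overlapping subgroups, and continuous effect modifiers.

These cases are of a different nature. The case study of Koletzko et al. (2026) has 5500 patients, while fifteen binary factors define 32768 cells. Most cells are then empty, and the interaction coefficients cannot be estimated. Merging cells changes the estimand, because hazard ratios are not collapsible. It is therefore not obvious that consistency can be established at all.

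Equivalence tests for subgroup effects or effect curves have been developed for models of fixed dimension; see Dette et al. (2018), Grill et al. (2020) and Qing et al. (2026). Gray (1995) and Commenges and Andersen (1995) consider many groups of survival data, but take homogeneity as the null hypothesis. Sample sizes below the number of cells are known from distribution testing (Paninski, 2008; Canonne et al., 2018) and from the estimation of mean treatment effects with discrete covariates (Zeng et al., 2024). These results involve neither an unknown time scale nor censoring.

In this paper we find the optimal order of the sample size for time-to-event outcomes. For the root mean square interaction and equal prevalences, the results are as follows.

| Model | Patients needed, up to constants |
|---|---|
| Common baseline hazard, with censoring | $K^{1/2}\theta_c^{-2}$ |
| Cell-specific baselines, no censoring | $K^{1/2}\theta_c^{-2}+K^{2/3}\theta_c^{-4/3}$ |
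| Cell-specific baselines, with censoring | $K^{1/2}\theta_c^{-2}+K^{3/4}\theta_c^{-1}$ |

The table applies to small margins, under the assumptions of Sections 2 and 4. The first row gives power against interactions up to any fixed fraction of the margin. The other two require a small fraction, and the necessary exponent of $K$ tends to one as the fraction tends to one.

The first row extends the model of Koletzko et al. (2026). For this model and a fixed margin, we also show that all overlapping subgroups above a given prevalence can be assessed together with order $\sqrt K$ patients. Finally, we obtain the optimal order for Hölder continuous effect modifiers.

Our test builds on the fact that two durations sharing a frailty identify the baseline hazard (Honoré, 1993; see also Oakes, 1989, and Horowitz and Lee, 2004). We use this fact to find follow-up times at which one patient provides estimates of several powers of the survival probability of that patient's cell. The test also uses quantile matching as in Doksum (1974), and polynomial approximation as in Lepski et al. (1999) and Tian et al. (2017). The lower bounds use mixtures in the manner of Ingster (1993), moment matching, and a Ramsey argument of the kind found in Moran et al. (1985) and Diakonikolas et al. (2017). Formal statements and proofs are given in the Supplementary Material.

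## 2 Consistency of treatment effects for $K$ cells

We observe $n$ independent patients. Each has a cell $S\in\{1,\dots,K\}$, a treatment arm $A\in\{0,1\}$, a survival time $T$ and a censoring time $T^c$. The data consist of $S$, $A$, $T_{\rm obs}=\min(T,T^c)$ and the event indicator. The hazard is

$$
h(t\mid A=a,S=k)=h_0(t)\exp(\gamma_k+a\beta_k), \tag{2.1}
$$

where $h_0$ and all $\gamma_k,\beta_k$ are unknown. For a known time $\tau$ and a known constant $B\ge2$ we assume the following.

* **(A1)** $A$ is independent of $S$ and $\mathbb P(A=1)=1/2$. The prevalences $p_k=\mathbb P(S=k)>0$ are known.
* **(A2)** $T^c$ is independent of $(T,A,S)$ and $\mathbb P(T^c\ge\tau)\ge1/B$. Its distribution is unknown.
* **(A3)** The cumulative hazard $u_{ak}$ of arm $a$ in cell $k$ at time $\tau$ lies in $[1/B,B]$.

No smoothness of $h_0$ is required. With $\Lambda(t)=\int_0^th_0\big/\int_0^\tau h_0$, the survival functions are $\bar F_{ak}(t)=\exp\{-u_{ak}\Lambda(t)\}$.

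### 2.1 Consistency hypotheses

Following Koletzko et al. (2026), we take the average log-hazard ratio $\bar\beta=\sum_kp_k\beta_k$ as the population effect. Write $\|\mu\|^2=\sum_kp_k\mu_k^2$ and $\Delta=\|\beta-\bar\beta\|$. We test

$$
H_0:\Delta\ge\theta_c\quad\text{against}\quad H_1:\Delta<\theta_c . \tag{2.2}
$$

For $K=2$ we have $\Delta=\sqrt{p_1p_2}\,|\beta_1-\beta_2|$, so (2.2) is one of their weighted hypotheses.

Fix $\alpha\in(0,1/2)$ and a fraction $\eta\in[0,1)$. Let $n^*(\Delta)$ be the smallest sample size for which some test, possibly randomized, has

* Type I error at most $\alpha$ whenever $\Delta\ge\theta_c$, and
* Type II error at most $\alpha$ whenever $\Delta\le\eta\theta_c$.

Both requirements refer to all distributions satisfying the assumptions. We use the same notation for other measures of inconsistency.

### 2.2 Testing methodology

The marginal survival function in arm $a$ is $\bar F_a=f_a\circ\Lambda$, where $f_a(x)=\sum_kp_ke^{-u_{ak}x}$. Moreover,

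$$
\sum_kp_k\bar F_{ak}(s)\bar F_{ak}(t)=f_a\{\Lambda(s)+\Lambda(t)\}. \tag{2.3}
$$

The left side can be estimated from patients who share a cell. Inverting $\bar F_a$ then locates the time at which $\Lambda$ equals $\Lambda(s)+\Lambda(t)$. Repeating this step gives times that are equally spaced on the unknown scale $\Lambda$. In every cell, the probability of surviving the $j$th time is the $j$th power of the probability of surviving the first.

For two patient-level variables $Y,Y'$ and a subsample of size $N$, define

$$
U(Y,Y')=\frac1{N(N-1)}\sum_{i\ne j}\frac{I\{S_i=S_j\}}{p_{S_i}}\,Y_iY'_j .
$$

**Algorithm 1: Calibration of the time axis**

The inputs are an integer $m\ge1$ and a number $0<\zeta\le1/(6mB^2)$.

1. Split the patients into $2m$ folds of size $\lfloor n/(2m)\rfloor$. On the first fold, compute the Kaplan–Meier estimators $\hat F_a$ of $\bar F_a$ and $\hat G$ of $G(t)=\mathbb P(T^c>t)$.
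2. Put $t_{a1}=\hat F_a^{-1}(1-\zeta)$, where $\hat F_a^{-1}(y)=\inf\{t:\hat F_a(t)\le y\}$.
3. Whenever $t_{aj}$ is available, define
$$I_{aj}=2I\{A=a,\ T_{\rm obs}>t_{aj}\}/\hat G(t_{aj}).$$
4. For $a=0,1$ and $j=1,\dots,m-1$, use a new fold to compute
$$t_{a,j+1}=\hat F_a^{-1}\{U(I_{aj},I_{a1})\}.$$

One fold remains unused. If some $t_{aj}\ge\tau$ or $\hat G(t_{aj})<1/(2B)$, the algorithm fails and the null hypothesis is retained.

We next convert powers into log-hazard ratios. Put $J=[B^{-2},3B^2]$. Given $\varepsilon\in(0,1)$, choose a polynomial $Q$, of degree $m$ say, and then $\zeta$, such that

$$
\ell(v)=Q\Big(\frac{1-e^{-\zeta v}}{\zeta}\Big)=\sum_{j=0}^mc_je^{-j\zeta v}
\quad\text{satisfies}\quad
\sup_{v\in J}|v\ell'(v)-1|\le\frac{\varepsilon}{14B^4}. \tag{2.4}
$$

Such a choice exists: approximate $1/v$ by $Q'$ on $[B^{-2}/2,3B^2]$, and take $\zeta$ small. It depends only on $\varepsilon$ and $B$.

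**Algorithm 2: Test for the hypotheses (2.2)**

1. Choose $Q$ and $\zeta$ as in (2.4), with $\varepsilon=(1-\eta)/4$, and run Algorithm 1.
2. On the remaining fold, compute $Y=\sum_{j=1}^mc_j(I_{1j}-I_{0j})$, its sample mean $\bar Y$, and
$$\hat\Delta=\{U(Y,Y)-\bar Y^2\}_+^{1/2}.$$
3. Reject the null hypothesis if $\hat\Delta<(1+\eta)\theta_c/2$.

Theorems 6.3 and 6.4 show that, for all $K\ge2$ and $\theta_c\le1/2$,

$$
c\,\frac{\sqrt K}{\theta_c^2}\le n^*(\Delta)\le C\,\frac{\sqrt K}{\theta_c^2}. \tag{2.5}
$$

The constants depend only on $\alpha,\eta,B$. Algorithm 2 attains the upper bound for arbitrary prevalences. The lower bound is for equal prevalences.

**Remark 2.1.** Step 2 of Algorithm 1 uses the same survival level in both arms. As a result, the approximation error is proportional to $\Delta$, and the degree $m$ need not grow as the margin shrinks. This is why (2.5) contains no logarithmic factor.

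## 3 Consistency of overlapping subgroups with the overall population

### 3.1 Consistency hypotheses

We describe a subgroup by a vector $g\in[0,1]^K$, where $g_k$ is the fraction of cell $k$ that it contains. Unions of cells have entries in $\{0,1\}$. The prevalence is $p(g)=\sum_kp_kg_k$, and the average log-hazard ratio is $\beta(g)=\sum_kp_kg_k\beta_k/p(g)$. For a family $\mathcal G$ of subgroups, put

$$
M(\mathcal G)=\sup_{g\in\mathcal G}|\beta(g)-\bar\beta|,
$$

and consider

$$
H_0:M(\mathcal G)\ge\theta_c\quad\text{against}\quad H_1:M(\mathcal G)<\theta_c. \tag{3.1}
$$

Fix $q\in(0,1/2]$, and let $\mathcal G_q$ consist of all subgroups with $p(g)\ge q$. The Cauchy–Schwarz inequality gives $M(\mathcal G_q)\le\Delta\sqrt{(1-q)/q}$. Algorithm 2 with a rescaled margin is therefore valid for (3.1). For $\eta=0$ and equal prevalences, it attains the optimal order $\sqrt K/\theta_c^2$ by Theorem 6.4. Power for larger $\eta$ requires an estimator of $M$ itself.

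### 3.2 Testing methodology

Let $\hat M$ be one of the following two estimators. We reject if $\hat M<(1+\eta)\theta_c/2$.

* For a finite family, estimate $\beta(g)-\bar\beta$ by the mean of $Y\{g_S/p(g)-1\}$ on the last fold, and take the largest absolute value.
* For $\mathcal G_q$, the quantity $M$ depends only on the distribution of $\beta_S$ up to translation. The statistics $U(I_{0i},I_{1j})$ estimate the mixed moments of the two cell survival probabilities. We recover the distribution from these moments and evaluate $M$ at the estimate.

Theorem 6.5 specifies the tuning constants. For a fixed margin and every $\eta<1$, it gives

$$
n^*\{M(\mathcal G_q)\}\le C\sqrt K,
\qquad
n^*\{M(\mathcal G)\}\le C(\sqrt K+\log|\mathcal G|)\quad\text{for finite }\mathcal G\subset\mathcal G_q .
$$

**Remark 3.1.** If $B$ is large enough, Theorem 6.5 also shows that order $\sqrt K$ is necessary for one subgroup comprising half of the population. Without patients who share a cell, the data cannot distinguish a change of the baseline hazard from a change in subgroup effects. For hazard ratios conditional on the cells, assessing one subgroup and assessing all of $\mathcal G_q$ thus require the same order of patients.

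### 3.3 Continuous effect modifiers

Replace $S$ by a covariate $Z$ that is uniform on $[0,1]^d$, and let the hazard be $h_0(t)\exp\{\gamma(z)+a\beta(z)\}$. Retain (A1)–(A3) with $z$ in place of $k$, and put $\Delta^2=\operatorname{Var}\beta(Z)$. Assume $|\beta(z)-\beta(z')|\le|z-z'|^s$ for a known $s\in(0,1]$. For small margins, Theorem 6.6 gives

$$
n^*(\Delta)\asymp\theta_c^{-2-d/(2s)}. \tag{3.2}
$$

This is the order for signal detection in Gaussian white noise (Ingster, 1993). It holds for every $\eta<1$ if $\gamma$ satisfies the same Hölder condition. For small $\eta$ it holds with no smoothness assumption on the prognostic effect $\gamma$.

## 4 Consistency under cell-specific baseline hazards

Fitting a separate Cox model in each cell corresponds to

$$
h(t\mid A=a,S=k)=h_k(t)e^{a\beta_k}, \tag{4.1}
$$

with unrestricted $h_1,\dots,h_K$. In this section $p_k=1/K$. The *censored model* satisfies (A1)–(A3). In the *uncensored model*, $T^c=\infty$, and (A3) is replaced by $\int_0^\infty h_k=\infty$ and $|\beta_k|\le2\log B$.

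Identity (2.3) is no longer available, so we compare patients within cells.

**Algorithm 3: Test for the hypotheses (2.2) in model (4.1)**

1. Draw two disjoint subsamples with independent Poisson$(n/4)$ sizes. Retain the null hypothesis if their total size exceeds $n$.
2. Within each subsample and cell, form as many disjoint control–treatment pairs as possible, without using the outcomes. Let $D_a$ indicate that the first observed time in a pair is an event in arm $a$ before $\tau$.
3. From the first subsample, compute $\hat\rho=\sum D_1/\sum D_0$, truncated to $[B^{-2},B^2]$, with $0/0=1$.
4. In the second subsample, let $N_k$ be the number of pairs in cell $k$, and put $W=D_1-\hat\rho D_0$ for each pair. Compute
$$
R=\frac1{K\,\mathbb E\{N_1(N_1-1)\}}\sum_k\sum_{i\ne j}W_{ki}W_{kj}.
$$
5. Reject if $R<c_B\theta_c^2$, with $c_B$ specified in the proof of Theorem 6.7.

For sufficiently small $\theta_c$ and $\eta$, Theorems 6.7 and 6.11 give

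$$
n^*(\Delta)\asymp\frac{\sqrt K}{\theta_c^2}+\frac{K^{3/4}}{\theta_c}\qquad\text{in the censored model}, \tag{4.2}
$$

$$
n^*(\Delta)\asymp\frac{\sqrt K}{\theta_c^2}+\frac{K^{2/3}}{\theta_c^{4/3}}\qquad\text{in the uncensored model}. \tag{4.3}
$$

**Remark 4.1.** (a) Cells containing $j$ patients start to appear when $n$ is of order $K^{1-1/j}$. The three exponents thus say that evidence of consistency requires two patients per cell under a common baseline, three under separate baselines without censoring, and four under separate baselines with censoring.

(b) Call a test a *within-cell rank test* if it uses only cells, arms, event indicators and the order of the observed times within cells. Every procedure based on the stratified partial likelihood is of this type. For such tests, the lower bound in (4.2) holds even in model (2.1). At a fixed small margin, they need more patients than Algorithm 2 by a factor of order at least $K^{1/4}$.

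## 5 Concluding remarks and future research

Under (A1)–(A3), treatment effect consistency in the Cox model can be established although almost all cells are empty. The common baseline hazard is essential for the order $\sqrt K$. Once it is dropped, even the presence of censoring changes the exponent.

The results determine orders of magnitude. The constants have not been optimized, and those of Algorithm 2 grow quickly as $\eta$ approaches one. We have not conducted a simulation study, and practical use would require sharper calibration. The baseline hazards used in the lower bounds for model (4.1) are very irregular, so regularity assumptions could help tests that use more than ranks. Unknown prevalences and covariate-dependent censoring also remain to be treated.

## 6 Supplementary Material

The constants $c,C>0$ may change between occurrences. They depend only on $\alpha$, $B$ and the quantities declared fixed in a statement.

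### 6.1 Validity and optimality of Algorithm 2

To cover continuous covariates later, we allow an approximation error. We assume (A1), (A2), continuous survival times, and

$$
\max_{a,k}\sup_{t\le\tau}\big|\bar F_{ak}(t)-e^{-u_{ak}\Lambda(t)}\big|\le\omega,
$$

where $u_{ak}\in[1/B,B]$ and $\beta_k=\log(u_{1k}/u_{0k})$. Model (2.1) has $\omega=0$. Put

$$
r=K^{1/4}n^{-1/2}+\omega .
$$

The notation $X=O_{\mathbb P}(x)$ has a uniform meaning: for every $\alpha'>0$ there is a constant $C$ such that $\mathbb P(|X|>Cx)\le\alpha'$ whenever $r\le1/C$. Failure of Algorithm 1 counts as part of the exceptional event.

**Lemma 6.1.** *Suppose $|Y|,|Y'|\le L$, and let $\mu_k,\mu_k'$ be their means given $S=k$. Then*

$$
\mathbb EU(Y,Y')=\sum_kp_k\mu_k\mu'_k,\qquad
\operatorname{Var}U(Y,Y')\le C\Big\{\frac{L^2(\|\mu\|^2+\|\mu'\|^2)}N+\frac{L^4K}{N^2}\Big\}.
$$

*Proof.* The expectation is immediate. The symmetrized kernel has second moment at most $L^4K$. Its conditional expectation given one patient is $(Y\mu'_S+Y'\mu_S)/2$. Hoeffding's variance formula gives the bound. ∎

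Define $x_a$ by $f_a(x_a)=1-\zeta$. On $[0,1/B]$ we have $1/(eB)\le-f_a'\le B$, so $\zeta/B\le x_a\le3B\zeta$. In particular, $mx_a\le1/2$. Set

$$
v_{ak}=u_{ak}x_a/\zeta\in J,\qquad b=\log(x_0/x_1).
$$

Then $\log(v_{1k}/v_{0k})=\beta_k-b$.

**Lemma 6.2.** *Fix $m$ and $\zeta$. For a new patient, conditionally on the folds used in Algorithm 1,*

$$
\max_{a,k}\max_{j\le m}\big|\mathbb E(I_{aj}\mid S=k)-e^{-j\zeta v_{ak}}\big|=O_{\mathbb P}(r). \tag{6.1}
$$

*Moreover,*

$$
\Delta\le\|\beta-b\|\le7B^4\Delta. \tag{6.2}
$$

*Proof.* We use the following inequality of Bitouzé et al. (1999). Suppose $\hat F$ is the Kaplan–Meier estimator of a survival function $\bar F$ from $N$ i.i.d. observations, under independent censoring with survival function $G$. Then, for an absolute constant $C_0$,

$$
\mathbb P\Big(\sqrt N\sup_tG(t)|\hat F(t)-\bar F(t)|>x\Big)\le2.5\,e^{-2x^2+C_0x}.
$$

Apply it within each arm, and to the pooled fold with the roles of $T$ and $T^c$ exchanged. This gives

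$$
\sup_{t<\tau}|\hat G(t)-G(t)|+\max_a\sup_{t<\tau}|\hat F_a(t)-f_a(\Lambda(t))|=O_{\mathbb P}(r).
$$

The function $\Lambda$ is continuous, and $-f_a'\ge e^{-B}/B$ on $[0,1]$. Hence, for $x\le1/2$,

$$
y=f_a(x)+O_{\mathbb P}(r)\quad\Longrightarrow\quad
\Lambda\{\hat F_a^{-1}(y)\}=x+O_{\mathbb P}(r). \tag{6.3}
$$

For small $r$, the resulting time is below $\tau$ and the value of $\hat G$ there is at least $1/(2B)$, outside the exceptional event.

We prove $\Lambda(t_{aj})=jx_a+O_{\mathbb P}(r)$ by induction. For $j=1$ this is (6.3). If it holds for $j$, then uniformly in $k$,

$$
\mathbb E(I_{aj}\mid S=k)=\bar F_{ak}(t_{aj})\frac{G(t_{aj})}{\hat G(t_{aj})}=e^{-ju_{ak}x_a}+O_{\mathbb P}(r).
$$

Since $|I_{aj}|\le4B$, Lemma 6.1 applied to the new fold gives

$$
U(I_{aj},I_{a1})=f_a\{(j+1)x_a\}+O_{\mathbb P}(r).
$$

Another application of (6.3) completes the induction and proves (6.1).

For (6.2), apply the mean value theorem in $\log v$ to the identity $\sum_kp_k(e^{-\zeta v_{0k}}-e^{-\zeta v_{1k}})=0$. It yields

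$$
\sum_kp_kw_k(\beta_k-b)=0,\qquad w_k=\tilde v_ke^{-\zeta\tilde v_k}\in[B^{-2}/2,\,3B^2],
$$

with $\tilde v_k\in J$. Thus $|\bar\beta-b|\le6B^4\Delta$. Now use $\|\beta-b\|^2=\Delta^2+(\bar\beta-b)^2$. ∎

**Theorem 6.3 (Validity of Algorithm 2).** *Fix $\varepsilon\in(0,1)$ and choose $Q,\zeta$ as in (2.4). Then*

$$
|\hat\Delta-\Delta|\le\varepsilon\Delta+O_{\mathbb P}(r). \tag{6.4}
$$

*In particular, fix $\eta\in[0,1)$ and assume (2.1) and (A1)–(A3). For $\theta_c\le1$, Algorithm 2 meets both error requirements whenever $n\ge C\sqrt K/\theta_c^2$.*

*Proof.* Condition on all folds but the last, and put $\mu_k=\mathbb E(Y\mid S=k)$. By (6.1), (2.4) and the mean value theorem in $\log v$,

$$
\mu_k=\ell(v_{1k})-\ell(v_{0k})+O_{\mathbb P}(r)=(1+\varepsilon_k)(\beta_k-b)+O_{\mathbb P}(r)
$$

uniformly in $k$, where $|\varepsilon_k|\le\varepsilon/(14B^4)$. Together with (6.2), this gives

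$$
\|\mu-(\beta-b)\|\le\varepsilon\Delta/2+O_{\mathbb P}(r). \tag{6.5}
$$

Let $\sigma$ be the standard deviation of $\mu_S$. Then $|\sigma-\Delta|\le\varepsilon\Delta/2+O_{\mathbb P}(r)$ and $\|\mu\|\le C\Delta+O_{\mathbb P}(r)$.

The variable $Y$ is bounded by a constant. Lemma 6.1 and Chebyshev's inequality therefore give $|\hat\Delta^2-\sigma^2|=O_{\mathbb P}(\Delta r+r^2)$. Consequently,

$$
|\hat\Delta-\sigma|\le|\hat\Delta^2-\sigma^2|^{1/2}=O_{\mathbb P}(\sqrt{\Delta r}+r)\le\varepsilon\Delta/2+O_{\mathbb P}(r).
$$

This proves (6.4).

For the test, $\varepsilon=(1-\eta)/4$, and the critical value equals both $(1-2\varepsilon)\theta_c$ and $(\eta+2\varepsilon)\theta_c$. If $n\ge C\sqrt K/\theta_c^2$, the last term in (6.4) is smaller than $\varepsilon\theta_c$ with probability at least $1-\alpha$. Both error bounds follow. ∎

For lower bounds we may use a Poisson sample size with mean $\kappa n$. If $\kappa=\kappa(\alpha)$ is large, this size is at least $n$ with probability close to one, uniformly in $n\ge1$. A test for $n$ patients can then be applied to a random subsample. Suppose two priors are concentrated, up to sufficiently small probability, on the sets in the two error requirements. A successful test forces the squared Hellinger distance $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ between the two mixture laws to be at least $c$.

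**Theorem 6.4 (Optimality).** *Assume (2.1) and (A1)–(A3), with $K\ge2$, $p_k=1/K$ and $\theta_c\le1/2$. For every $\eta\in[0,1)$ and $q\le1/2$, both $n^*(\Delta)$ and $n^*\{M(\mathcal G_q)\}$ are at least $c\sqrt K/\theta_c^2$.*

*Proof.* Rescale time so that $\tau=1$, and censor all patients at time $1$. Form $L=\lfloor K/2\rfloor$ blocks of two cells. Let $\psi$ take the values $\theta_c$ and $-\theta_c$ on the two cells of each block, and zero on a remaining cell.

Give each block an independent random sign $\xi$, and let the control hazard be the constant $e^{\xi\psi}$. Under the first prior, the treatment hazard is also $e^{\xi\psi}$, so $\Delta=M=0$. Under the second it is $e^{-\xi\psi}$. Then $\Delta=2\|\psi\|\ge\theta_c$. The half of the population with the largest effects deviates from $\bar\beta=0$ by at least $4\theta_c/3$.

After Poissonization the blocks are independent, and the two arms within a block are independent given the sign. Let $P_\pm$ be the law of one arm's data in a block under the hazard $e^{\pm\psi}$. The two mixture laws for the block are

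$$
R_1=\tfrac12(P_+\otimes P_++P_-\otimes P_-),\qquad
R_0=\tfrac12(P_+\otimes P_-+P_-\otimes P_+).
$$

Put $\mathcal D(P,P')=\int(dP-dP')^2/(dP+dP')$, so that $d_H^2\le\mathcal D\le2d_H^2$. Since $R_1\pm R_0=\frac12(P_+\pm P_-)^{\otimes2}$, we have

$$
\mathcal D(R_0,R_1)=\tfrac12\mathcal D(P_+,P_-)^2 .
$$

The squared Hellinger distance of two Poisson processes is at most that of their intensity measures. Exponential laws with rates $e^{\pm\psi}$ have squared distance at most $C\psi^2$, with or without censoring. Thus $\mathcal D(P_+,P_-)\le Cn\|\psi\|_\infty^2/L$. Summing over blocks, a successful test requires

$$
n^2\|\psi\|_\infty^4/L\ge c. \tag{6.6}
$$

This is the assertion. ∎

### 6.2 Overlapping subgroups and continuous effect modifiers

**Theorem 6.5 (Overlapping subgroups).** *Assume (2.1) and (A1)–(A3). Fix $\theta_c>0$, $\eta\in[0,1)$ and $q\in(0,1/2]$.*

*(i) We have $n^*\{M(\mathcal G_q)\}\le C\sqrt K$. For finite $\mathcal G\subset\mathcal G_q$, we have $n^*\{M(\mathcal G)\}\le C(\sqrt K+\log|\mathcal G|)$.*

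*(ii) Let $K$ be even, let $p_k=1/K$, and let $g$ consist of half of the cells. If $B\ge B_0(\theta_c)$, then $n^*\{M(\{g\})\}\ge c\sqrt K$.*

*Proof of (i).* It suffices to estimate $M$ with error less than $(1-\eta)\theta_c/2$, with probability at least $1-\alpha$.

*Case 1: $\mathcal G$ is finite.* The weight $g_S/p(g)-1$ has mean zero and norm at most $q^{-1/2}$. By (6.5), the conditional bias of each estimator is at most $\varepsilon\Delta/(2\sqrt q)+O_{\mathbb P}(r)$. Since $\Delta\le2\log B$, the first term can be made as small as required by the choice of $\varepsilon$. Hoeffding's inequality and a union bound show that the largest stochastic error is $O_{\mathbb P}\big(\sqrt{\log(2|\mathcal G|)/n}\big)$.

*Case 2: $\mathcal G=\mathcal G_q$.* Let $\nu$ be the law of $\beta_S-b$. It is supported on $J'=[-\log(3B^4),\log(3B^4)]$. For $X\sim\nu$,

$$
M(\mathcal G_q)=M(\nu):=\sup\big\{|\mathbb E(VX)/\mathbb EV-\mathbb EX|:\ 0\le V\le1,\ \mathbb EV\ge q\big\}.
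$$

Here $V$ may be any random variable defined jointly with $X$, since it can be replaced by $\mathbb E(V\mid X)$. Coupling two laws gives $|M(\nu)-M(\nu')|\le2W_1(\nu,\nu')/q$, where $W_1$ is the Wasserstein distance.

Choose a finite $\varepsilon$-net $\mathcal F$, in the supremum norm, of the 1-Lipschitz functions on $J'$ that vanish at zero. For each $\phi\in\mathcal F$, approximate $\phi\{\log(v_1/v_0)\}$ by a polynomial in $(v_0,v_1)$. Then replace $v_a$ by $(1-e^{-\zeta v_a})/\zeta$ with $\zeta$ small. This gives common values $m,\zeta$ and coefficients $c^\phi_{ij}$ such that

$$
\sup_{v_0,v_1\in J}\Big|\sum_{i,j=0}^mc_{ij}^\phi e^{-\zeta(iv_0+jv_1)}-\phi\{\log(v_1/v_0)\}\Big|\le\varepsilon .
$$

Put $I_{a0}=1$, and compute $\hat E_\phi=\sum_{i,j}c^\phi_{ij}U(I_{0i},I_{1j})$ on the last fold. Lemmas 6.1 and 6.2 give

$$
\max_{\phi\in\mathcal F}\Big|\hat E_\phi-\int\phi\,d\nu\Big|\le\varepsilon+O_{\mathbb P}(r).
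$$

Let $\hat\nu$ minimize the corresponding discrepancy over a finite $\varepsilon$-net, for $W_1$, of the laws on $J'$. Kantorovich–Rubinstein duality gives $W_1(\hat\nu,\nu)\le5\varepsilon+O_{\mathbb P}(r)$. For small $\varepsilon$ and $n\ge C\sqrt K$, the estimator $\hat M=M(\hat\nu)$ has the required accuracy.

*Proof of (ii).* Let $\tau=T^c=1$. For $L\ge2$, let $\xi$ be uniform on $\{1,L\}$, and put $\chi(t)=-\log\mathbb Ee^{-t\xi}$.

Under the alternative, take the cumulative baseline hazard $\chi$. Let the control and treatment multipliers be $(1,2)$ in the subgroup and $(2,4)$ outside it. Every hazard ratio equals $2$, so $M=0$.

Under the null prior, take the cumulative baseline hazard $t$. In cell $k$, replace each multiplier $j$ by $\xi_{k1}+\dots+\xi_{kj}$, using independent copies of $\xi$. Both constructions satisfy (A3) if $B\ge4L$. Since

$$
\mathbb E\exp\{-t(\xi_{k1}+\dots+\xi_{kj})\}=e^{-j\chi(t)},
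$$

the two laws of the data agree when no two patients share a cell. Their total variation distance is therefore at most $n^2/(2K)$.

Put $e_j=\mathbb E\log(\xi_1+\dots+\xi_j)$. As $L\to\infty$, we have $e_j=(1-2^{-j})\log L+O(1)$. Under the null prior, the law of large numbers gives, as $K\to\infty$,

$$
\beta(g)-\bar\beta\ \xrightarrow{\mathbb P}\ \frac{2e_2-e_1-e_4}{2}=\frac{\log L}{32}+O(1).
$$

Choose $L$ so that the limit exceeds $\theta_c$. A successful test then requires $n^2/K\ge c$ for all large $K$. Smaller $K$ are covered by decreasing $c$. ∎

**Theorem 6.6 (Continuous effect modifiers).** *In the model of Section 3.3, fix $d,s,\eta$. Relation (3.2) holds for all sufficiently small $\theta_c$ in each of two cases:*

*(i) $\gamma$ satisfies the same Hölder condition as $\beta$, and $\eta<1$;*

*(ii) $\gamma$ is any measurable function compatible with (A3), and $\eta\le\eta_0(B)$ for some $\eta_0(B)>0$.*

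*Proof.* Partition $[0,1]^d$ into $K=h^{-d}$ cubes of side $h$.

*Upper bound in (i).* Define the cell parameters by their values at the centres. Then $\omega\le Ch^s$, and $\Delta$ changes by at most $Ch^s$. Choose $h^s$ to be a sufficiently small multiple of $\theta_c$, and apply (6.4). The sample size required is $C\sqrt K/\theta_c^2\le C\theta_c^{-2-d/(2s)}$.

*Upper bound in (ii).* Run Algorithm 1 with $m=1$ and $\zeta=1/(6B^2)$, so that (2.3) is not used. Put $Y=(I_{01}-I_{11})/\zeta$, and define $x_a$ and $b$ from $f_a(x)=\mathbb Ee^{-u_a(Z)x}$. The proofs of (6.2) and (6.3) apply with integrals in place of sums. They give

$$
\mu_k=\mathbb E(Y\mid S=k)=\mathbb E[w(Z)\{\beta(Z)-b\}\mid S=k]+O_{\mathbb P}(n^{-1/2}),
$$

where $B^{-2}/2\le w\le3B^2$. The function $\beta$ varies by at most $Ch^s$ in a cube. With $r=K^{1/4}n^{-1/2}+h^s$, it follows that

$$
\Delta/(2B^2)-O_{\mathbb P}(r)\le\|\mu\|\le21B^6\Delta+O_{\mathbb P}(r).
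$$

Lemma 6.1 gives $U(Y,Y)_+^{1/2}=\|\mu\|+O_{\mathbb P}(r)$. Reject if this statistic is below $\theta_c/(4B^2)$. For $\eta\le1/(168B^8)$, choices of $h$ and $n$ of the same order as before give both error bounds.

*Lower bound.* In the proof of Theorem 6.4, use the cubes as blocks. On each cube let $\psi$ be a rescaled smooth function with compact support, mean zero and amplitude $ch^s$. For small $c$, both Hölder conditions hold for every choice of signs. Choose $h^s\asymp\theta_c$ so that $2\|\psi\|_{L^2}\ge\theta_c$. Now (6.6), with $L=h^{-d}$, gives (3.2). ∎

### 6.3 Cell-specific baseline hazards

**Theorem 6.7 (Upper bounds).** *There is an $\eta_0(B)>0$ such that, in the models of Section 4, the upper bounds in (4.2) and (4.3) hold for $K\ge2$, $\theta_c\le1$ and $\eta\le\eta_0$.*

*Proof. Case 1: The censored model.* Step 1 of Algorithm 3 fails with probability at most $2/n$. We may therefore analyse two independent Poisson samples. In each, the counts for all combinations of cell and arm are independent Poisson variables with mean $\lambda=n/(8K)$. The number $N_k$ is the minimum of two such variables. With $\lambda_*=\min(\lambda,\lambda^2)$,

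$$
\mathbb EN_k\asymp\lambda_*,\qquad\operatorname{Var}N_k\le C\lambda_*,\qquad\mathbb E\{N_k(N_k-1)\}\asymp\lambda_*^2,
$$

$$
\mathbb E\{N_k^2(N_k-1)\}+\operatorname{Var}\{N_k(N_k-1)\}\le C\lambda_*^2(1+\lambda_*).
$$

For bounded $\lambda$, these follow from $\mathbb P(N_k\ge j)=\mathbb P\{\mathrm{Poisson}(\lambda)\ge j\}^2$. For large $\lambda$, they follow from $\mathbb E(N_k-\lambda)^4\le C\lambda^2$.

For a pair in cell $k$, we have $\mathbb ED_a=e^{a\beta_k}w_k$, where

$$
w_k=\int_0^\tau G(t)^2\bar F_{0k}(t)\bar F_{1k}(t)h_k(t)\,dt\in[c,1].
$$

In this proof put $r^2=1/(\lambda_*\sqrt K)$, and use $O_{\mathbb P}$ with this $r$. Chebyshev's inequality gives

$$
\hat\rho=\frac{\sum_kw_ke^{\beta_k}}{\sum_kw_k}+O_{\mathbb P}(r).
$$

Given the first subsample, $W$ has cell mean $\mu_k=w_k(e^{\beta_k}-\hat\rho)$. Hence, for constants $c_1,C_1$ depending only on $B$,

$$
c_1\Delta\le\|\mu\|\le C_1\Delta+O_{\mathbb P}(r).
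$$

Given also $N_k$, the sum in cell $k$ has mean $N_k(N_k-1)\mu_k^2$ and variance at most $CN_k(N_k-1)(1+N_k\mu_k^2)$. Thus, conditionally on the first subsample and for $r\le1$,

$$
\mathbb ER=\|\mu\|^2,\qquad
\operatorname{Var}R\le C\,\frac{1+(1+\lambda_*)\|\mu\|^2}{K\lambda_*^2}\le C(r^4+r^2\|\mu\|^2).
$$

Take $c_B=c_1^2/2$ and $\eta_0\le c_1/(4C_1)$. Chebyshev's inequality gives both error bounds once $r\le c\theta_c$. This holds if $\lambda$ and $\lambda^2$ both exceed $C/(\theta_c^2\sqrt K)$, which is the upper bound in (4.2).

*Case 2: The uncensored model.* Let $C_2$ be a large constant. If $K\le C_2\theta_c^{-4}$, use Algorithm 3 with $\tau=\infty$. Then $w_k=1/(1+e^{\beta_k})$, and the bound from Case 1 is of order $\sqrt K/\theta_c^2$.

Otherwise, take a Poisson subsample whose mean $\lambda\le1$ per cell and arm satisfies $K\lambda^3=C_2\theta_c^{-4}$. This uses order $K^{2/3}\theta_c^{-4/3}$ patients. Each cell independently contains two controls and one treated patient with probability of order $\lambda^3$. Given their number, these cells form a simple random sample. Choose one such triple from each.

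Put $z_k=e^{\beta_k}/(1+e^{\beta_k})$. The treated patient fails before a specified control with probability $z_k$, and before both controls with probability $\phi(z_k)$, where $\phi(z)=z/(2-z)$. Since $1/2\le\phi''\le4$ on $[0,1]$,

$$
\mathbb E\phi(z_S)-\phi(\mathbb Ez_S)\asymp\operatorname{Var}z_S\asymp\Delta^2,
$$

with constants depending only on $B$. The two relative frequencies estimate the left side with stochastic error of order $(K\lambda^3)^{-1/2}=\theta_c^2/\sqrt{C_2}$. For large $C_2$ and small $\eta_0$, comparison with a suitable multiple of $\theta_c^2$ gives the required test. ∎

For the lower bounds, take $T^c=\tau=1$ in the censored model. The law of the within-cell rank data then depends only on $(H,\beta)$, where $H=\int_0^1h_k$. The uncensored model corresponds to $H=\infty$.

**Lemma 6.8 (Reduction to ranks).** *Fix $n$, $K$, a finite set $\Theta$ of cell parameters $(H,\beta)$, a test $\varphi$ and $\varepsilon>0$. There is a within-cell rank test $\tilde\varphi$ with the following property. Every element of $\Theta^K$ is realized by baseline hazards in (4.1) under which $|\mathbb E\varphi-\mathbb E\tilde\varphi|\le\varepsilon$.*

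*Proof.* Divide $(0,1)$ into $N$ equal intervals. A pattern of size $j$ specifies the cells and arms of all patients, and an ordered list of the $j$ patients with events. For a set of $j$ intervals and such a pattern, average $\varphi$ over independent uniform event times in these intervals, assigned in the listed order.

Colour each set of $j$ intervals by its list of averages, rounded to multiples of $\varepsilon/3$. The number of colours is bounded independently of $N$. Ramsey's theorem states that any colouring of the $j$-subsets of a sufficiently large set, with a given number of colours, is constant on the $j$-subsets of some subset of prescribed size. Apply it successively for $j=1,\dots,n$. For every $L$ and sufficiently large $N$, we obtain $KL$ intervals on which the rounded average depends only on the pattern.

Assign the first $L$ of these intervals to cell $1$, the next $L$ to cell $2$, and so on. On each of its intervals, give a cell a constant baseline hazard with integral $H/L$. Set its hazard to zero elsewhere in $(0,1)$.

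As $L\to\infty$, the probability that two events share an interval tends to zero. Given their intervals, the event times are independent and approach uniformity in total variation. Both limits are uniform over $\Theta^K$. The order of events from different cells is predetermined, so the pattern is a function of the within-cell rank data. Let $\tilde\varphi$ be its rounded average, and take $L$ large.

For $H=\infty$, use a finite mass so large that all events occur before time $1$ with probability at least $1-\varepsilon/3$. Continue the baseline hazard with the value $1$ afterwards. ∎

It now suffices to bound the performance of within-cell rank tests. For a prior $\pi$ on $(H,\beta)$, let $P_{\pi,j}$ be the mixture law of the rank data from a cell with $j$ patients.

**Lemma 6.9.** *Fix $m$ and $C_3$. Suppose $P_{\pi_0,j}=P_{\pi_1,j}$ for $j\le m$, and*

$$
|P_{\pi_0,j}(o)-P_{\pi_1,j}(o)|\le\delta\,C_3^j\,P_{\pi_1,j}(o) \tag{6.7}
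$$

*for all $j$ and all outcomes $o$. Let the cell parameters be drawn independently, and let the cell sizes be independent Poisson variables with mean $\lambda\le1$. Then the two laws of the rank data have squared Hellinger distance at most $CK\delta^2\lambda^{m+1}$.*

*Proof.* For one cell, the chi-square divergence is at most $\sum_{j>m}\lambda^j\delta^2C_3^{2j}/j!\le C\delta^2\lambda^{m+1}$. It bounds the squared Hellinger distance, which is subadditive over independent cells. ∎

We verify (6.7) using the following observation. On a compact parameter set, the probability of a rank outcome with $j$ patients, and the absolute values of its first two derivatives, are at most $C^j$ times its value at any other point of the set. With censoring, realize the model by constant hazards on $[0,1]$. The claim holds for the joint density, and hence for its integral over a rank event. Without censoring, the probability is a product of $j$ factors of the form $e^{a\beta}/(i+i'e^\beta)$, times $2^{-j}$ for the arms. The logarithm of each factor has bounded first and second derivatives.

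The next lemma explains why three patients do not suffice under censoring.

**Lemma 6.10.** *Let $\mathcal V$ be the span of the probabilities of rank outcomes with at most three patients in the censored model, regarded as functions of $(H,\beta)$. Suppose $e^{\beta_*}$ is irrational. If $F\in\mathcal V$ satisfies*

$$
F(H,\beta_*)=\partial_\beta F(H,\beta_*)=0
$$

*for all $H$ in an open interval, then $F$ vanishes identically.*

*Proof.* Put $\rho=e^\beta$, $x=e^{-H}$ and $y=e^{-\rho H}$. If all events belong to one arm, the outcome probability is a polynomial in $x,y$.

Otherwise, one arm has exactly one patient, and that patient has an event. Suppose it is the treatment arm, and condition on the event occurring at cumulative baseline hazard $t$. A control fails earlier, fails later, or is censored with probabilities $1-e^{-t}$, $e^{-t}-x$ and $x$. Integration against $\rho e^{-\rho t}$ over $[0,H]$ gives linear combinations of

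$$
x^l(1-x^iy)\frac{\rho}{i+\rho},\qquad i+l\le2 .
$$

Exchanging the arms gives $y^l(1-xy^i)/(1+i\rho)$. Hence every $F\in\mathcal V$ has the form

$$
\Psi(x,y,\rho)=P(x,y)+\frac{(c_1+c_2x+c_3y)(1-xy)}{1+\rho}+\frac{c_4(1-x^2y)}{2+\rho}+\frac{c_5(1-xy^2)}{1+2\rho},
$$

where $P$ is a polynomial with constant coefficients.

Since $\rho_*=e^{\beta_*}$ is irrational, the functions $e^{-(i+j\rho_*)H}$ are linearly independent. The first assumption thus makes $\Psi(\cdot,\cdot,\rho_*)$ the zero polynomial. Its derivative in $y$ vanishes as well, so the second assumption makes $\partial_\rho\Psi(\cdot,\cdot,\rho_*)$ the zero polynomial.

The coefficients of $xy$, $x$ and $y$ in this last polynomial give $c_1=c_2=c_3=0$. Those of $x^2y$ and $xy^2$ then give $c_4=c_5=0$. Finally, $P=\Psi(\cdot,\cdot,\rho_*)=0$. ∎

**Theorem 6.11 (Lower bounds).** *Let $p_k=1/K$ and $K\ge2$. There is a $\theta_0=\theta_0(\alpha,B)>0$ with the following properties.*

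*(i) The lower bounds in (4.2) and (4.3) hold for all $\theta_c\le\theta_0$ and $\eta\in[0,1)$.*

*(ii) Fix $\theta_c\le\theta_0$ and an integer $m\ge1$. In the censored model there is an $\eta<1$, independent of $K$, for which $n^*(\Delta)\ge cK^{m/(m+1)}$.*

*(iii) The lower bounds for the censored model also hold in model (2.1), under (A1)–(A3), if only within-cell rank tests are allowed.*

*Proof of (i).* The construction in Theorem 6.4 applies to both models. It gives the assertion when $K\le\theta_c^{-4}$. Assume therefore that $K>\theta_c^{-4}$.

*Case 1: The censored model.* Take $e^{\beta_*}=\sqrt2$, and let $\mathbf F$ be the vector formed by a basis of $\mathcal V$. By Lemma 6.10, there are $H_1,\dots,H_L\in(1,1.1)$ such that the vectors $\mathbf F(H_i,\beta_*)$ and $\partial_\beta\mathbf F(H_i,\beta_*)$ span $\mathbb R^{\dim\mathcal V}$. Consider the equation

$$
\sum_{i=1}^Lw_i\,\frac{\mathbf F(H_i,b_i+2\theta_c)+\mathbf F(H_i,b_i-2\theta_c)}2=\frac1L\sum_{i=1}^L\mathbf F(H_i,\beta_*). \tag{6.8}
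$$

At $\theta_c=0$, it is solved by $w_i=1/L$ and $b_i=\beta_*$. The derivative in $(w,b)$ is surjective there, and the left side is even in $\theta_c$. The implicit function theorem gives solutions

$$
w_i=1/L+O(\theta_c^2),\qquad b_i=\beta_*+O(\theta_c^2).
$$

For small $\theta_c$ the weights are positive. They sum to one because $\mathcal V$ contains the constants.

Let $\pi_1$ be uniform on the points $(H_i,\beta_*)$. Let $\pi_0$ give mass $w_i/2$ to each of $(H_i,b_i\pm2\theta_c)$. All these points satisfy (A3). Under $\pi_1$ we have $\Delta=0$. Under $\pi_0$, the effects are $\beta_*\pm2\theta_c+O(\theta_c^2)$ with independent fair signs. As $K>\theta_0^{-4}$, the probability that $\Delta\ge\theta_c$ is as close to one as required if $\theta_0$ is small.

By (6.8), the mixture laws agree for up to three patients. Taylor's theorem and the observation after Lemma 6.9 give (6.7) with $\delta=C\theta_c^2$. By Lemmas 6.8 and 6.9, a successful test requires $\lambda=\kappa n/K$ to satisfy

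$$
\lambda>1\quad\text{or}\quad K\theta_c^4\lambda^4\ge c .
$$

Since $K>\theta_c^{-4}$, either condition gives $n\ge cK^{3/4}/\theta_c$.

*Case 2: The uncensored model.* Let $\pi_1$ be concentrated at $\beta=0$, and let $\pi_0$ be uniform on $\pm2\theta_c$. Under both priors, either member of a pair fails first with probability $1/2$. Lemma 6.9 applies with $m=2$ and $\delta=C\theta_c^2$. Thus $\lambda>1$ or $K\theta_c^4\lambda^3\ge c$, which gives $n\ge cK^{2/3}\theta_c^{-4/3}$.

*Proof of (ii).* Fix $H=1$. The finitely many probabilities of rank outcomes with at most $m$ patients are entire functions of $e^\beta$. They are therefore periodic in $\beta$ with period $2\pi i$. Consequently, $\beta^2$ is not in the span of these functions and $\beta$ on $[-1/2,1/2]$. There is thus a finitely supported signed measure $\sigma$ on this interval that annihilates that span, which includes the constants, and satisfies $\int\beta^2d\sigma>0$.

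For $\theta_c\le1/4$, choose a finitely supported law $\pi$ on $[-1/2,1/2]$ that has variance $\theta_c^2$ and charges every atom of $\sigma$. For small $t>0$, the measures $\pi_0=\pi+t\sigma$ and $\pi_1=\pi-t\sigma$ are probability laws. Their variances are strictly above and strictly below $\theta_c^2$, respectively.

By the law of large numbers, there is an $\eta<1$ such that these priors give $\Delta\ge\theta_c$ and $\Delta\le\eta\theta_c$, respectively, with probability tending to one. Lemmas 6.8 and 6.9, with $\delta=1$, show that a successful test requires $\lambda>1$ or $K\lambda^{m+1}\ge c$. This proves the assertion for large $K$. Decreasing $c$ covers the remaining values.

*Proof of (iii).* Every parameter configuration used for the censored model can be realized with hazards that are constant in time. It then belongs to model (2.1). For within-cell rank tests, the preceding arguments apply to these realizations directly, without Lemma 6.8. ∎
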